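# Transfer learning and the pooled quantile estimator: a sharp lower bound and a cube-root law for Gaussian designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantile regression with $p$ coefficients is fitted on $m$ source observations, and $n$ target observations are then collected. We ask how closely the unpenalized pooled quantile estimator can be reproduced from the target data and the source estimate, residuals and rank scores. We assume a centered Gaussian design, i.i.d. errors with a regular density, $p\to\infty$, $p=o(m)$ and $n^3=o(pm^2)$, and we find the smallest possible distance with its exact constant. Its order is $p^{3/4}n^{1/4}/m$ for $n\ge p$ and $p^{2/3}n^{1/3}/m$ for $n\le p$. A Newton step with known Hessian attains it. When $n=o(p)$, no transfer procedure is asymptotically better than ignoring the target data. In particular, one new observation moves the estimator by order $p^{2/3}/m$, whereas the influence function predicts $p^{1/2}/m$.

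## 1 Introduction

Transfer methods save time because they do not return to the large database. Building on Takada and Fujisawa (2023), Ciuperca (2026) keeps only the quantile estimator from $m$ source observations and uses it in two $L_1$ penalties on $n$ target observations. The resulting adaptive transfer LASSO quantile estimator is offered as a cheaper substitute for estimators computed on all $m+n$ observations, and is compared with them through limit laws and numerical examples. This raises the question of how close any such method can come to a pooled fit.

We answer this question for the unpenalized pooled estimator, with a centered Gaussian design and a growing number $p$ of variables, under assumptions (A1)–(A3) below. The change from the source estimator to the pooled estimator has two orthogonal parts. One is a Newton step. The other cannot be predicted from the transferred information, and we compute its length.

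The balance between the two parts changes at $n\asymp p$. For $n\gg p$, the best procedure improves on the source estimator by a factor of order $(n/p)^{1/4}$. For $n\ll p$, almost all of the change is unpredictable, and its length grows as $n^{1/3}$ instead of $n^{1/2}$.

Earlier work treats other scales or other losses. Chen et al. (2019) construct quantile estimators under memory constraints that are as efficient as the pooled one, and Hu et al. (2022) give first-order efficiency bounds for combining data with summary statistics. The exponent $1/4$ is the one behind the remainder of Bahadur (1966) and Kiefer (1967). In growing dimension, He and Shao (2000) and Pan and Zhou (2021) bound that remainder from above, at scales larger than the optimal distance studied here.

For smooth losses, El Karoui (2018) shows that a rescaled Newton step describes the effect of one observation. El Karoui and Purdom (2018) study the overestimation of variance by the jackknife in high dimension, which for least squares is by a bounded factor when $p/m$ stays away from one. To our knowledge, neither the lower bound nor the cube-root law has appeared before.

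Our proof combines the finite-sample density calculation of Koenker and Bassett (1978) with the Gaussian min-max theorem (Gordon 1988; Thrampoulidis et al. 2015, 2018). The idea of applying a Gaussian comparison conditionally on a first estimator appears in Celentano and Montanari (2021). Here the conditioning is exact, which allows us to resolve the effect of a single observation.

Section 2 gives the model and assumptions, and Section 3 the results. Section 4 gives an optimal algorithm for $n\gg p$ that needs no unknown quantity. All proofs are in Section 5.

## 2 Model and estimation methods

We begin with notation. The Euclidean and operator norms are written $\|\cdot\|$, and $\|u\|_\Upsilon^2=u^\top\Upsilon u$. A set used as a subscript selects entries of a vector or rows of a matrix. The variable $Z$ is standard normal, with density $\varphi$. Limits are taken as $m\to\infty$, with $n\ge1$ and $p$ depending on $m$. The letters $c,C$ denote positive constants, and $\asymp$ means equality up to such constants.

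The model is
$$Y_i=X_i^\top\beta^*+\varepsilon_i,$$
with source data $i=1,\dots,m$ and target data $i=m+1,\dots,m+n$. Fix $\tau\in(0,1)$ and put $\psi_\tau(y)=\tau-1_{y<0}$, $\rho_\tau(y)=y\psi_\tau(y)$ and $\mathcal I=[\tau-1,\tau]$. The source and pooled estimators are
$$\widetilde\beta_k=\arg\min_{\beta\in\mathbb R^p}\sum_{i=1}^k\rho_\tau(Y_i-X_i^\top\beta),\qquad k=m,\ m+n .$$

We make three assumptions.

**(A1)** The errors are i.i.d., with a fixed distribution function $F$ and a bounded density $f$. We have $F(0)=\tau$, $f(0)>0$ and, for all $y$,
$$|f(y)-f(0)|\le C|y|,\qquad f(y)\le C(1+|y|)F(y)(1-F(y)).$$

**(A2)** The $X_i$ are i.i.d. $\mathcal N(0,\Upsilon)$ and independent of the errors, with $\Upsilon$ positive definite.

**(A3)** $p\to\infty$, $p/m\to0$ and $n^3/(pm^2)\to0$.

Assumption (A1) holds for suitably shifted Gaussian, Laplace, logistic and Student laws, including the Cauchy law. Assumption (A2) puts no bound on the condition number of $\Upsilon$. Assumption (A3) implies $n=o(m)$. Given its first two parts, its third part holds when $n=O(p)$, and also for the choice $m=n^2$ of Ciuperca (2026).

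Put $r_i=Y_i-X_i^\top\widetilde\beta_m$ for all $i\le m+n$, and let $X$ be the $m\times p$ source design. Almost surely, both estimators are unique and the set $H=\{i\le m:r_i=0\}$ has $p$ elements. Moreover, there is a unique $a\in\mathcal I^m$ such that
$$a_i=\psi_\tau(r_i)\quad(i\notin H),\qquad X^\top a=0 \tag{1}$$
(Koenker 2005, Section 2.2). Up to a shift, $a$ is the vector of regression rank scores.

A **transfer procedure** is a measurable function $\check\beta$ of $\widetilde\beta_m$, $(r_i)_{i\le m}$, $a$, the target data and an independent randomization. It may also use $\beta^*$, $\Upsilon$ and $f$. One example is the estimator of Ciuperca (2026),
$$\widehat\beta_n=\arg\min_\beta\Big\{\sum_{i>m}\rho_\tau(Y_i-X_i^\top\beta)+\lambda_n\sum_jv_{m,j}|\beta_j|+\eta_n\sum_j\omega_{m,j}|\beta_j-\widetilde\beta_{m,j}|\Big\}, \tag{2}$$
whose weights are powers of $|\widetilde\beta_{m,j}|$. Another is the Newton step $\beta^{\rm N}=\widetilde\beta_m+\ell b$, where
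$$\ell=\frac p{mf(0)},\qquad b=\frac1p\,\Upsilon^{-1}\sum_{i>m}\psi_\tau(r_i)X_i .$$
Finally, set $\nu=\|b\|_\Upsilon^2$ and $q_n=\sum_{i>m}\psi_\tau(r_i)^2$. We always have $q_n\asymp n$, and $q_n=n/4$ for the median.

## 3 Asymptotic properties of transfer procedures

For $y\ge0$, define
$$\Psi(y)=\tfrac13\,\mathbb E\big[|yZ|^3-(|yZ|-1)_+^3\big].$$
The ratio $(y^3-(y-1)_+^3)/(3y^2)$ equals $y/3$ on $(0,1]$ and $1-1/y+1/(3y^2)$ on $[1,\infty)$. Hence $\Psi(y)/y^2$ increases strictly from $0$ to $1$, and
$$\Psi(y)\sim\tfrac13\sqrt{8/\pi}\,y^3\quad(y\to0),\qquad \Psi(y)=y^2-\sqrt{2/\pi}\,y+O(1)\quad(y\to\infty). \tag{3}$$
We can therefore define $\Delta>0$ and $\sigma>0$ by
$$\Psi(\Delta)=\nu,\qquad \sigma^2=\Delta^2-\nu .$$

**Theorem 3.1.** *Under (A1)–(A3), $\nu=(q_n/p)(1+o_{\mathbb P}(1))$, and every sequence of transfer procedures satisfies*
$$\|\widetilde\beta_{m+n}-\check\beta\|_\Upsilon^2=\Big(\ell^2\sigma^2+\|\check\beta-\beta^{\rm N}\|_\Upsilon^2\Big)(1+o_{\mathbb P}(1)). \tag{4}$$
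*In particular, $\|\widetilde\beta_{m+n}-\widetilde\beta_m\|_\Upsilon=\ell\Delta(1+o_{\mathbb P}(1))$.*

Thus the optimal distance is $\ell\sigma$. A procedure attains it if and only if it lies within $o_{\mathbb P}(\ell\sigma)$ of the Newton step. In the next statement, $\sim$ means that the ratio tends to one in probability.

**Corollary 3.2.** *Assume (A1)–(A3).*

*(i) If $n/p\to0$, then*
$$\ell\sigma\sim\ell\Delta\sim\Big(\frac{9\pi}8\Big)^{1/6}\frac{p^{2/3}q_n^{1/3}}{mf(0)} .$$
*The source estimator itself is then an optimal transfer procedure.*

*(ii) If $n/p\to\infty$, then*
$$\ell\sigma\sim\Big(\frac{2\tau(1-\tau)}\pi\Big)^{1/4}\frac{p^{3/4}n^{1/4}}{mf(0)},\qquad \frac\Delta\sigma\sim\Big(\frac{\pi\tau(1-\tau)\,n}{2p}\Big)^{1/4}.$$

The lower bound applies to (2) for every choice of its tuning parameters. Suppose, in particular, that $\eta_n\omega_{m,j}>\lambda_nv_{m,j}+\sum_{i>m}|X_{ji}|$ for all $j$. The last penalty then dominates and $\widehat\beta_n=\widetilde\beta_m$. For the main tuning used in the simulations of Ciuperca (2026), this event has probability tending to one when $\Upsilon=I$, $p<n$ and all coefficients are bounded away from zero. In that situation, the distance from (2) to the pooled estimator can be divided by $\Delta/\sigma$, and by no more.

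The following heuristic explains the exponent in (i). If $k$ of the $p$ interpolated observations are exchanged, residuals move by about $k/m$ and rank scores by about $k/p$. This costs about $k^3/(pm)$ in source loss, against a gain of about $np/m$ in target loss. Hence $k\asymp(np^2)^{1/3}$.

The case $n=1$ has a consequence outside transfer learning.

**Corollary 3.3.** *Assume (A1)–(A3) with $n=1$, and let $\widetilde\beta^{(-i)}$ be the quantile estimator computed without observation $i$. Then*
$$\sum_{i=1}^{m+1}\|\widetilde\beta^{(-i)}-\widetilde\beta_{m+1}\|_\Upsilon^2\ \ge\ (1-o_{\mathbb P}(1))\Big(\frac{9\pi}8\Big)^{1/3}\mathbb E|\psi_\tau(\varepsilon_1)|^{4/3}\,\frac{p^{4/3}}{mf(0)^2}.$$

The actual squared error is $O_{\mathbb P}(p/m)$. The jackknife centered at the full-sample estimator therefore overstates it by a factor at least of order $p^{1/3}$, however large $m$ is relative to $p$.

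**Remark 3.4.** If $p=o(\sqrt m)$, the global conditions in (A1) can be dropped. It is enough that $F(0)=\tau$ and that $f$ be positive with a bounded derivative near zero, as in Ciuperca (2026).

These results measure agreement with the pooled estimator, on a scale below the estimation error for $\beta^*$. They also apply to fits restricted to the true support, with $p$ its size. We do not treat a pooled estimator with a positive penalty.

## 4 Algorithm

The Newton step uses $\Upsilon$ and $f(0)$. When $n\ll p$ it is not needed. When $n\gg p$, both quantities can be estimated on the target data.

**Input:** $\widetilde\beta_m$, $m$ and the target data.

1. Compute the target residuals $r_i$ and $\widehat\Upsilon=n^{-1}\sum_{i>m}X_iX_i^\top$.
2. Compute $\widehat f=\tfrac12n^{-2/3}\,\#\{i>m:|r_i|\le n^{-1/3}\}$.

**Output:** $\check\beta=\widetilde\beta_m+(m\widehat f\,\widehat\Upsilon)^{-1}\sum_{i>m}\psi_\tau(r_i)X_i$, or $\widetilde\beta_m$ if $\widehat f=0$.

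**Proposition 4.1.** *Under (A1)–(A3) and $n/p\to\infty$, this output satisfies $\|\widetilde\beta_{m+n}-\check\beta\|_\Upsilon=\ell\sigma(1+o_{\mathbb P}(1))$.*

## 5 Proofs of the results

By equivariance we take $\Upsilon=I$ and $\beta^*=0$. Put
$$\theta=\|\widetilde\beta_m\|,\qquad e_1=\widetilde\beta_m/\theta,\qquad \xi=Xe_1,\qquad \kappa=\min(\nu,\sqrt\nu).$$
Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto $a^\perp$. Complements of source index sets are taken in $\{1,\dots,m\}$.

We use the following form of the Gaussian min-max theorem.

**(G)** Let $\mathcal U,\mathcal D$ be compact subsets of Euclidean spaces, $\Lambda_1,\Lambda_2$ linear maps and $\vartheta$ a continuous function. Let $G,g,h$ have independent standard normal entries, and set
$$V=\min_{u\in\mathcal U}\max_{\delta\in\mathcal D}\{(\Lambda_2\delta)^\top G\Lambda_1u+\vartheta(u,\delta)\},$$
$$V'=\min_{u\in\mathcal U}\max_{\delta\in\mathcal D}\{\|\Lambda_1u\|\,g^\top\Lambda_2\delta+\|\Lambda_2\delta\|\,h^\top\Lambda_1u+\vartheta(u,\delta)\}.$$
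Then $\mathbb P(V<y)\le2\mathbb P(V'\le y)$. If the sets are convex and $\vartheta$ is convex-concave, then also $\mathbb P(V>y)\le2\mathbb P(V'\ge y)$.

For injective maps this is the theorem of Thrampoulidis et al. (2015, 2018). The general case follows by replacing each $\Lambda_j$ with $(\Lambda_j,\epsilon I)$ and letting $\epsilon\to0$.

### 5.1 The source sample given its fit

**Lemma 5.1.** *We have $\theta=O_{\mathbb P}(\sqrt{p/m})$ and $\nu=(q_n/p)(1+o_{\mathbb P}(1))$. If $n\to\infty$, then $q_n/n\to\tau(1-\tau)$ in probability. The proportions of negative and positive source residuals are $\tau$ and $1-\tau$, up to $O_{\mathbb P}((p/m)^{1/3})$.*

**Proof.** For $\|\beta\|\le1$, the source loss minus its value at $0$ has expectation at least $cm\|\beta\|^2$. By symmetrization and contraction, its largest deviation from its expectation on $\{\|\beta\|\le y\}$ has mean at most $Cy\sqrt{mp}$. Convexity gives the bound on $\theta$.

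Condition on the source and on $(\varepsilon_i,X_i^\top e_1)_{i>m}$. The part of $pb$ orthogonal to $e_1$ is then $\mathcal N(0,q_nI_{p-1})$. Given only the source, the part along $e_1$ is a sum of $n$ independent terms with mean $O(\theta)$ and variance at most one. It is therefore $O_{\mathbb P}(\sqrt n+n\theta)=o_{\mathbb P}(\sqrt{np})$. This proves the claim on $\nu$. The claim on $q_n$ holds because, for $i>m$, $\psi_\tau(r_i)\neq\psi_\tau(\varepsilon_i)$ has conditional probability $O(\theta)$.

At most $\#\{i\le m:|\varepsilon_i|\le y\}+\theta^2\|X\|^2/y^2$ source residuals differ in sign from their errors. Take $y=(p/m)^{1/3}$ and use $\|X\|=O_{\mathbb P}(\sqrt m)$. ∎

From now on we work on the event $\nu\asymp n/p$. By (3),
$$\begin{aligned}
n\le p:&\quad \Delta\asymp\sigma\asymp\nu^{1/3},\quad\kappa\asymp\nu;\\
n>p:&\quad \Delta\asymp\kappa\asymp\nu^{1/2},\quad\sigma\asymp\nu^{1/4}.
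\end{aligned} \tag{5}$$
Since $1\le n=o(m)$ and $p=o(m)$, it follows that
$$c\kappa\le\sigma^2\le Cp^{1/3}\kappa,\qquad \Delta^2=o(\kappa\sqrt m),\qquad p\nu/m=o(\kappa),\qquad \ell\Delta\le C\sqrt{p/m}. \tag{6}$$

Let $\mathcal F$ be generated by $\xi$ and all the arguments of a transfer procedure. Put $\check u=(\check\beta-\widetilde\beta_m)/\ell$. Complete $e_1$ to an $\mathcal F$-measurable orthonormal basis by applying Gram–Schmidt first to $b$ and then to $\check u$, with arbitrary choices in degenerate cases. Both vectors then lie in
$$E=\operatorname{span}(e_1,e_2,e_3),$$
and the coordinates of $b$ depend only on $\widetilde\beta_m$ and the target data.

Define a reference law $\mathbb P_0$ as follows. It agrees with $\mathbb P$ on $\mathcal F$, and under it $Xe_j=\Pi g_j$ for $j\ge2$, where the $g_j$ are i.i.d. $\mathcal N(0,I_m)$ and independent of $\mathcal F$. Let $\mathcal F'$ be generated by $\mathcal F$, $g_2$ and $g_3$.

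**Lemma 5.2.** *(a) For given $H$, the density of $(\widetilde\beta_m,r_{H^c},a_H,\xi)$, with Euclidean volume on $a^\perp$ as the measure for $\xi$, is proportional to*
$$\|a\|^{-p-2}\|a_{H^c}\|^2\,Q\prod_{i\le m}\varphi(\xi_i)f(r_i+\theta\xi_i),\qquad Q=\|\xi_H\|^2+\frac{(a_H^\top\xi_H)^2}{\|a_{H^c}\|^2}.$$

*(b) If $p^2\,\mathbb P_0(\mathcal A\mid\mathcal F')\to0$ in $\mathbb P_0$-probability, then $\mathbb P(\mathcal A)\to0$.*

*(c) Under $\mathbb P$, the conditional law of $X$ given $\mathcal F'$ is invariant under rotations of $E^\perp$.*

**Proof.** Fix $H$ and change variables from the errors to $\beta=X_H^{-1}\varepsilon_H$ and $r_{H^c}=\varepsilon_{H^c}-X_{H^c}\beta$. The Jacobian is $|\det X_H|$. By (1), $\beta$ is the estimator exactly when
$$a_H=-X_H^{-\top}X_{H^c}^\top a_{H^c}\in\mathcal I^p .$$
Next replace the $p$ orthonormal coordinates $X_{H^c}^\top a_{H^c}/\|a_{H^c}\|$ of $X$ by $a_H$. This gives a second Jacobian, $|\det X_H|\,\|a_{H^c}\|^{-p}$.

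The remaining coordinates of each column parametrize $a^\perp$. Their Lebesgue measure is $\|a_{H^c}\|/\|a\|$ times Euclidean volume, this factor being the cosine of the angle between the two hyperplanes. The density of $(\beta,r_{H^c},a_H,X)$, with the columns of $X$ in $a^\perp$, is thus proportional to
$$\|a\|^{-p}\det(X_H)^2\,e^{-\operatorname{tr}(X^\top X)/2}\prod_{i\le m}f(r_i+\theta\xi_i).$$
Hence, given $\mathcal F$, the law $\mathbb P$ is $\mathbb P_0$ weighted by $\det(X_H)^2$. This proves (c).

Under $\mathbb P_0$, the vectors $(\Pi g_j)_H$ have covariance $\Sigma=I-a_Ha_H^\top/\|a\|^2$. Gram–Schmidt applied to the columns of $\Sigma^{-1/2}X_H$ gives
$$\det(X_H)^2=\det\Sigma\cdot\xi_H^\top\Sigma^{-1}\xi_H\cdot\prod_{k=1}^{p-1}\chi^2_k,$$
with independent chi-square factors. Since $\det\Sigma=\|a_{H^c}\|^2/\|a\|^2$ and $\xi_H^\top\Sigma^{-1}\xi_H=Q$, this proves (a).

It also gives $d\mathbb P/d\mathbb P_0=D_1D_2$. Here $D_1$ is the product of $\chi_k^2/k$ for $k=p-2,p-1$, which is $\mathcal F'$-measurable and has bounded second moment. The product $D_2$ of the other factors satisfies
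$$\mathbb E_0[D_2\mid\mathcal F']=1,\qquad \mathbb E_0[D_2^2\mid\mathcal F']=\prod_{k\le p-3}(1+2/k)\le p^2 .$$
By Cauchy–Schwarz, $\mathbb P(\mathcal A)\le\mathbb E_0[D_1\min\{1,p\,\mathbb P_0(\mathcal A\mid\mathcal F')^{1/2}\}]$, which proves (b). ∎

Until the end of Section 5.2, probabilities refer to $\mathbb P_0$. Let $g\sim\mathcal N(0,I_m)$ be independent of everything else, with entries $g^{(i)}$. For $i\le m$, put
$$t_i=r_i/\ell,\qquad x_i=a_i+t_i,\qquad \mu_i=(\xi_i,g_{2i},g_{3i},g^{(i)}).$$
Thus $a_i$ is the projection of $x_i$ on $\mathcal I$. Write $M=1+\|\mu\|$ and $M_i=1+\|\mu_i\|$, and let $d(x)$ be the distance from $x$ to $\{\tau-1,\tau\}$. Let $\varpi$ be the product of Lebesgue measure on $\mathbb R$ and $\mathcal N(0,I_4)$.

The next lemma says that the $x_i$ have the same density $p$ on both sides of each endpoint of $\mathcal I$.

**Lemma 5.3.** *Let $\chi(x,\mu)$ be a function that may depend on $\widetilde\beta_m$ and the target data, with $|\chi|\le M^2\,1_{d(x)\le C\Delta M}$. Then*
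$$\sum_{i\le m}\chi(x_i,\mu_i)=p\int\chi\,d\varpi+o_{\mathbb P}(p\sigma). \tag{7}$$
*In particular, the sum is $O_{\mathbb P}(p\Delta)$. Moreover, $\|\xi_H\|^2=p+o_{\mathbb P}(p)$.*

**Proof.** Condition on $\widetilde\beta_m$, the target data and the partition of the source indices into three classes: zero, positive and negative residuals. We may assume that the bounds of Lemma 5.1 hold with fixed constants. By the Gaussian norm bound and Markov's inequality, we may also assume that $(1+\|X\|)^4\,1_{\|X\|>2\sqrt m}$ has conditional expectation at most $e^{-cm}$.

Let $J$ consist of one or two indices of the same class, and put $B=H^c\setminus J$. Write $\xi_B=\xi_B^\perp+y\,a_B/\|a_B\|$ with $\xi_B^\perp\perp a_B$. Condition further on $\xi_B^\perp$ and $(a_i,\xi_i)_{i\in H\setminus J}$. We restrict to the event
$$\|\xi_B^\perp\|^2+\|\xi_{H\setminus J}\|^2\le4m,$$
since its complement contributes an exponentially small amount to the moments below.

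The constraint $a^\top\xi=0$ gives $y=y_0-a_J^\top\xi_J/\|a_B\|$. Here $y_0$ is fixed by the conditioning, and $|y_0|\le C\sqrt p$ because $\|a_B\|^2\ge cm$. Euclidean volume on $a^\perp$ is $(\|a\|/\|a_B\|)\,d\xi_{B^c}\,d\xi_B^\perp$. After integrating out $r_B$ in Lemma 5.2(a), the conditional density of $(x_i,\xi_i)_{i\in J}$ is proportional to
$$K(y)\,\|a\|^{-p-1}Q\prod_{i\in J}\varphi(\xi_i)f(\ell t_i+\theta\xi_i),\qquad K(y)=\varphi(y)\prod_{i\in B}F_i(\theta\xi_i).$$
In this formula $F_i=F$ for negative residuals and $F_i=1-F$ for positive ones.

By (A1) and Cauchy–Schwarz,
$$|(\log K)'(y)|\le|y|+C\theta(\sqrt m+\theta\|\xi_B\|)\le C(\sqrt p+|y|).$$
Therefore $|\log K(y)-\log K(y_0)|\le C\sqrt{p/m}\,(1+\|\xi_J\|^2)$.

If $J\subset H^c$, then $\|a\|$ and $Q$ are constant. If $J\subset H$, then $\|a\|^{-p-1}$ varies by a factor $1+O(p/m)$, and
$$Q=(1+O(p/m))\,(\|\xi_{H\setminus J}\|^2+\|\xi_J\|^2).$$
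We also have $f(\ell t_i+\theta\xi_i)=f(0)+O(\ell|t_i|+\theta|\xi_i|)$. For $i\notin H$, its integral over the relevant half-line is $(F_i(0)+O(\theta|\xi_i|))/\ell$. Using (6), the normalized density is thus
$$\prod_{i\in J}\alpha_i\varphi(\xi_i)\cdot\Big[1+O\Big(\epsilon_J\prod_{i\in J}(1+|t_i|/\Delta)\,e^{\xi_i^2/4}\Big)\Big]. \tag{8}$$
The constant $\alpha_i$ equals $1$, $p/(m(1-\tau))$ or $p/(m\tau)$ in the three classes, and
$$\epsilon_J=\sqrt{p/m}+1_{J\subset H}\,(1+\|\xi_{H\setminus J}\|^2)^{-1}.$$

By (8), each $\xi_i$ with $i\in H$ has a bounded density on the retained event. By Markov's inequality, with probability tending to one at least half of them exceed $p^{-1/4}$ in absolute value. The expectation of $\epsilon_J$ therefore tends to zero, uniformly in $J$.

We now compute the first two moments of the sum over each class from (8). For each fixed $k$, the $\varpi$-integral of $M^ke^{\xi^2/4}1_{d(x)\le C\Delta M}$ is $O(\Delta)$. Over $x\in\mathcal I$ it is $O(\Delta')$, where $\Delta'=\min(\Delta,1)$. Chebyshev's inequality and the class sizes in Lemma 5.1 bound the error in (7) by
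$$O_{\mathbb P}\big(\sqrt{p\Delta}+p\Delta(p/m)^{1/4}\big)+o_{\mathbb P}(p\Delta').$$
By (5) and $n+p=o(m)$, this is $o_{\mathbb P}(p\sigma)$. The same computation for $\xi_i^2$, $i\in H$, gives the last claim. ∎

### 5.2 An auxiliary problem

For $w\in E$, $s\in\mathbb R$ and $\gamma>0$, define
$$L(w,s,\gamma)=\frac12\|w-b\|^2+\frac{1-\gamma}2\Big[\gamma^{-2}\Psi\big(\gamma\sqrt{\|w\|^2+s^2}\big)-\|w\|^2\Big].$$
Let $\mathcal K=\{(w,s):\|w-b\|\le\sqrt\kappa,\ 0\le s\le2\sigma\}$. For $0<\epsilon<1$, let $\mathcal K_\epsilon$ be the part of $\mathcal K$ where $\|w-b\|\ge\epsilon\sqrt\kappa$ or $|s-\sigma|\ge\epsilon\sigma$. We use the rescaled variables $w'=(w-b)/\sqrt\kappa$ and $s'=s/\sigma$.

**Lemma 5.4.** *The following hold uniformly in $\nu>0$.*

*(a) $L/\kappa$ is bounded on bounded sets of $(w',s',\log\gamma)$.*

*(b) $L(b,\sigma,\gamma)\le0$, with equality at $\gamma=1$, and $L(b,\sigma,\gamma)\le-c\kappa$ for $\gamma\in\{1/2,2\}$.*

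*(c) There are a finite set $\Gamma_\epsilon$ and $c_\epsilon>0$ such that $\max_{\gamma\in\Gamma_\epsilon}L\ge c_\epsilon\kappa$ on $\mathcal K_\epsilon$.*

**Proof.** By rotation, fix the direction $\bar b=b/\|b\|$. By (3), $L/\kappa$ extends continuously to $\nu\in[0,\infty]$ as a function of $(\nu,w',s',\gamma)$. Indeed, the square bracket divided by $\kappa$ tends to
$$\gamma|s'|^3-\|\bar b+w'\|^2\quad(\nu\to0),\qquad \sqrt{2/\pi}\,(s'^2-1/\gamma)\quad(\nu\to\infty).$$
This gives (a).

At $(w',s')=(0,1)$, the rescaled bracket has the strict sign of $\gamma-1$ for every $\nu\in[0,\infty]$. For finite positive $\nu$, this is the monotonicity of $\Psi(y)/y^2$. Compactness gives (b).

If $w'\ne0$, then $L/\kappa>0$ at $\gamma=1$. If $w'=0$ and $0\le s'\ne1$, the rescaled bracket is nonzero at $\gamma=1$, so $L/\kappa>0$ for some $\gamma$ near $1$. A finite covering gives (c). ∎

Put $\mathcal D=\mathcal I^m-a$ and
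$$S(y)=\sum_{i\le m}(\rho_\tau(y_i)-a_iy_i)=\max_{\delta\in\mathcal D}\delta^\top y .$$
With $\zeta=Xw+s\Pi g$, define
$$T(w,s,\gamma)=\min_{z\in\mathbb R^m}\Big\{S(t-\zeta-z)+\frac\gamma2(\|z\|^2-ps^2)\Big\}-p\,b^\top w .$$
The quantity $T_0=T(b,0,1)$ is $\mathcal F'$-measurable.

**Lemma 5.5.** *For each fixed $\gamma>0$,*
$$\sup_{\mathcal K}|T(w,s,\gamma)-T_0-pL(w,s,\gamma)|=o_{\mathbb P}(p\kappa). \tag{9}$$
*At $(w,s)=(b,\sigma)$, the same expansion holds if the minimum is restricted to $z\perp a$.*

**Proof.** *Step 1: the integral.* The minimum over $z$ separates, and
$$T=\sum_{i\le m}k_\gamma(x_i,\zeta_i)-\frac{\gamma ps^2}2-p\,b^\top w,\qquad k_\gamma(x,\zeta)=\max_{\delta:\,a+\delta\in\mathcal I}\Big\{\delta(t-\zeta)-\frac{\delta^2}{2\gamma}\Big\}.$$
In this scalar formula, $a$ is the projection of $x$ on $\mathcal I$ and $t=x-a$. The optimal $z_i$ is $\delta_i/\gamma$.

The function $k_\gamma$ is convex and 1-Lipschitz in $\zeta$, with derivative $-\delta$. We have $0\le k_\gamma\le\gamma\zeta^2/2$, $|\delta|\le\gamma|\zeta|$ and $|k_\gamma-k_1|\le C$. Both $k_\gamma$ and $\delta$ vanish when $|t|\ge|\zeta|$. Next,
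$$\int|\delta|\,dx=\int_0^1\min(y,\gamma|\zeta|)\,dy+\int_0^\infty\min\big(1,\gamma(|\zeta|-y)_+\big)\,dy .$$
Integrating this in $|\zeta|$ gives
$$\int k_\gamma(x,\zeta)\,dx=\frac{\gamma\zeta^2}2+\frac{1-\gamma}{6\gamma^2}\Big[|\gamma\zeta|^3-(|\gamma\zeta|-1)_+^3\Big].$$
Let $\zeta^\circ=(w_1,w_2,w_3,s)^\top\mu$, where the $w_j$ are the coordinates of $w$. Then
$$\int k_\gamma(x,\zeta^\circ)\,d\varpi-\frac{\gamma s^2}2-b^\top w=L(w,s,\gamma)-\frac\nu2. \tag{10}$$

*Step 2: removal of $\Pi$.* Uniformly on $\mathcal K$, the vector $\zeta$ differs from $(\zeta_i^\circ)_{i\le m}$ by $O_{\mathbb P}(\Delta/\sqrt m)$ times $a$. With probability tending to one, both vectors have entries bounded by $C\Delta M_i$. Between them, Lemma 5.3 gives
$$\sum_i|\delta_i|\le C\Delta\sum_{i\in H}M_i+\#\{i\notin H:|t_i|\le C\Delta M_i\}=O_{\mathbb P}(p\Delta). \tag{11}$$
Replacing $\zeta$ with $\zeta^\circ$ thus changes $T$ by $O_{\mathbb P}(p\Delta^2/\sqrt m)$, which is $o_{\mathbb P}(p\kappa)$ by (6).

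*Step 3: proof of (9).* We use the convexity lemma (Pollard 1991) in the variables $(w',s')$. If random convex functions are pointwise $o_{\mathbb P}(1)$-close to convex functions that are uniformly locally bounded, then they are uniformly close on compact sets.

Suppose $n>p$. The difference between $k_\gamma(x,\zeta^\circ)$ and its value at $(w,s,\gamma)=(b,0,1)$ is bounded by $C\sigma M\,1_{d(x)\le C\Delta M}$. Lemma 5.3 and (10) give (9) pointwise, since $\sigma^2\asymp\kappa$. The convexity lemma, applied to $(T-T_0+\gamma ps^2/2)/(p\kappa)$, gives uniformity.

Suppose $n\le p$. Write
$$k_\gamma(x,\zeta)=1_{x\in\mathcal I}\,\frac{\gamma\zeta^2}2-1_{x\in\mathcal I}\,\frac{\operatorname{dist}(x-\gamma\zeta,\mathcal I)^2}{2\gamma}+1_{x\notin\mathcal I}\,k_\gamma(x,\zeta).$$
Up to sign, the last two terms are convex in $\zeta$. At $\zeta^\circ$ they are bounded by $C\Delta^2M^21_{d(x)\le C\Delta M}$. Lemma 5.3 and the convexity lemma apply to each of them, with error $o_{\mathbb P}(p\sigma\Delta^2)=o_{\mathbb P}(p\kappa)$.

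For the first term, the entries of $\sum_{i\in H}\mu_i\mu_i^\top-pI_4$ are $O_{\mathbb P}(\sqrt p)$, except the first diagonal entry, which is $o_{\mathbb P}(p)$. Since $w_1^2\le C\nu$, the resulting error is $o_{\mathbb P}(p\nu)+O_{\mathbb P}(\sqrt p\,\Delta^2)=o_{\mathbb P}(p\kappa)$. This proves (9).

*Step 4: the constraint $z\perp a$.* Let $z^*$ be the unconstrained minimizer at $(b,\sigma)$. We claim that $a^\top z^*=O_{\mathbb P}(p\sqrt\nu)$. For $n>p$ this follows from (11).

For $n\le p$, we have $z_i^*=-\zeta_i1_{i\in H}$ unless $d(x_i)\le C\Delta M_i$. By Lemma 5.3, the exceptional indices contribute $O_{\mathbb P}(p\Delta^2)$. Moreover,
$$a_H^\top\zeta_H=b_1a_H^\top\xi_H+O_{\mathbb P}(\Delta\sqrt p)=O_{\mathbb P}(p\sqrt\nu+\Delta\sqrt p).$$
The claim follows from (5).

Let $B=\{i\notin H:|t_i|\ge|\zeta_i|+\Delta\}$. Its complement has $O_{\mathbb P}(p+p\Delta)=o_{\mathbb P}(m)$ elements, and $z_B^*=0$. Replace $z_B^*$ with $-(a^\top z^*)a_B/\|a_B\|^2$. The new vector is orthogonal to $a$. Its new entries are uniformly $o_{\mathbb P}(\Delta)$, so they change no sign and leave $S$ unchanged. Its squared norm increases by $O_{\mathbb P}(p^2\nu/m)=o_{\mathbb P}(p\kappa)$. ∎

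### 5.3 Proof of Theorem 3.1

Write $\beta=\widetilde\beta_m+\ell u$ and $u=w+u'$, with $w\in E$ and $u'\perp E$. By (1), the pooled loss at $\beta$, minus its value at $\widetilde\beta_m$, is $\ell(\Phi(u)+N(u))$, where
$$\Phi(u)=S(t-Xu)-p\,b^\top w,\qquad 0\le N(u)\le\sum_{i>m}|X_i^\top u|\,1_{|r_i|\le\ell|X_i^\top u|}.$$
Here $N$ is the remainder in the linearization of the target loss. Fix $\epsilon\in(0,1)$.

*Step 1: Gaussian comparison.* Under $\mathbb P_0$ and given $\mathcal F'$, we have $Xu=Xw+\Pi Gu'$, with $G$ a standard Gaussian $m\times(p-3)$ matrix. Apply (G) to $\Phi$. For every $\delta$, the best direction for $u'$ in the auxiliary problem is $-h/\|h\|$. For $\|u'\|=s$, the auxiliary objective is thus $A(w,s;g,\|h\|)$, where
$$\begin{aligned}
A(w,s;g,R)&=\max_{\delta\in\mathcal D}\{\delta^\top(t-\zeta)-sR\|\Pi\delta\|\}-p\,b^\top w\\
&=\min\{S(t-\zeta-z):z\perp a,\ \|z\|\le sR\}-p\,b^\top w .
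\end{aligned}$$

Put $R_\pm=\sqrt p\pm2\log p$. By (6), $\sigma^2|R_\pm^2-p|=o(p\kappa)$. Weak duality and Lemmas 5.4(c) and 5.5 give
$$\min_{\mathcal K_\epsilon}A(w,s;g,R_+)\ge T_0+(c_\epsilon-o_{\mathbb P}(1))\,p\kappa. \tag{12}$$

By strong duality, $A(b,\sigma;g,R_-)$ is the supremum of its Lagrange dual function, which is concave in $\gamma$. By the second part of Lemma 5.5, this function equals $T_0+pL(b,\sigma,\gamma)+o_{\mathbb P}(p\kappa)$ for each $\gamma$. Concavity makes the expansion uniform on $[1/2,2]$. By Lemma 5.4(b), the supremum is attained in that interval with probability tending to one. Hence
$$A(b,\sigma;g,R_-)\le T_0+o_{\mathbb P}(p\kappa). \tag{13}$$

*Step 2: return to the true law.* The second expression for $A$ shows that it decreases in $R$ and that
$$A(w,s;g,R+\|g-\bar g\|)\le A(w,s;\bar g,R)\qquad\text{for all }g,\bar g .$$
With probability tending to one, the set of vectors $\bar g$ satisfying (12) and (13) with errors at most $c_\epsilon p\kappa/8$ has conditional Gaussian measure at least $1/2$, given $\mathcal F'$.

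By Gaussian concentration, outside an event of conditional probability $Ce^{-c(\log p)^2}$, the vector $g$ lies within $\log p$ of that set and $|\|h\|-\sqrt p|\le\log p$. Both bounds then hold for $A(\cdot\,;g,\|h\|)$.

We now apply the first part of (G) to (12), and its convex part on $\{b+u':\|u'\|\le\sigma\}$ to (13). Since $p^2e^{-c(\log p)^2}\to0$, Lemma 5.2(b) shows that, with $\mathbb P$-probability tending to one,
$$\min_{(w,\|u'\|)\in\mathcal K_\epsilon}\Phi(u)\ge T_0+\tfrac12c_\epsilon p\kappa,\qquad \min_{\|u'\|\le\sigma}\Phi(b+u')\le T_0+\tfrac14c_\epsilon p\kappa. \tag{14}$$

*Step 3: the target remainder.* Let $u^\circ=b+u'$ attain the second minimum in (14), with $u'$ of least norm. By Lemma 5.2(c), this $u'$ is conditionally rotation invariant in $E^\perp$. Also, $\|u'\|\le\sigma\le C(1+n/p)^{1/2}$.

For $i>m$, let $b^{(-i)}$ be $b$ without its $i$th summand. Let $\Theta$ be the first coordinate of an independent uniform unit vector in $\mathbb R^{p-3}$. Given $\mathcal F'$, the variable $|X_i^\top u^\circ|$ is stochastically dominated by
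$$y_i=|X_i^\top b^{(-i)}|+\|X_i\|^2/p+C(1+n/p)^{1/2}\|X_i\|\,|\Theta| .$$
This bound does not involve $\varepsilon_i$. Since $f$ is bounded, integration over $\varepsilon_i$ bounds the mean of $y_i1_{|r_i|\le\ell y_i}$ by $C\ell y_i^2$.

Given a source with $\theta\le C\sqrt{p/m}$, the calculation in Lemma 5.1 gives $\mathbb E\|b^{(-i)}\|^2\le Cn/p$, and so $\mathbb Ey_i^2\le C(1+n/p)$. Therefore
$$N(u^\circ)=O_{\mathbb P}\big(n(n+p)/m\big)=o_{\mathbb P}(p\kappa),$$
by (A3) and $p\kappa\asymp\min(n,\sqrt{np})$.

*Step 4: conclusion.* With probability tending to one, the convex function $\Phi+N$ is smaller at $u^\circ$ than at every $u$ with $(w,\|u'\|)\in\mathcal K_\epsilon$. These points include the boundary of the convex set $\{u:(w,\|u'\|)\in\mathcal K\}$, which contains $u^\circ$.

The global minimizer $\widehat u=(\widetilde\beta_{m+n}-\widetilde\beta_m)/\ell$ therefore has $(\widehat w,\|\widehat u'\|)\in\mathcal K\setminus\mathcal K_\epsilon$. Since $\epsilon$ is arbitrary and $\kappa\le C\sigma^2$,
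$$\|\widehat w-b\|=o_{\mathbb P}(\sigma),\qquad \|\widehat u'\|=\sigma(1+o_{\mathbb P}(1)).$$
As $\check u\in E$, we obtain
$$\|\widehat u-\check u\|^2=\|\widehat w-\check u\|^2+\|\widehat u'\|^2=(\|b-\check u\|^2+\sigma^2)(1+o_{\mathbb P}(1)).$$
This is (4). The choice $\check u=0$ gives the last assertion, and the assertion on $\nu$ is in Lemma 5.1. ∎

### 5.4 Proofs of the remaining statements

**Proof of Corollary 3.2.** By (3), $\sigma\sim\Delta\sim(9\pi/8)^{1/6}\nu^{1/3}$ as $\nu\to0$. As $\nu\to\infty$, we have $\Delta\sim\sqrt\nu$ and $\sigma^2\sim\sqrt{2\nu/\pi}$. Now apply Lemma 5.1 and Theorem 3.1. ∎

**Proof of Corollary 3.3.** Each pair $(\widetilde\beta^{(-i)},\widetilde\beta_{m+1})$ is a source and pooled pair with $n=1$. For this pair, $q_1=\psi_\tau(\varepsilon_i)^2$ with probability tending to one. Fix $\epsilon>0$. By Corollary 3.2(i), exchangeability and Markov's inequality, all but $o_{\mathbb P}(m)$ terms of the sum are at least
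$$(1-\epsilon)(9\pi/8)^{1/3}|\psi_\tau(\varepsilon_i)|^{4/3}\,\frac{p^{4/3}}{(mf(0))^2}.$$
The law of large numbers completes the proof. ∎

**Proof of Remark 3.4.** Choose a distribution function $\bar F$ that equals $F$ near zero and has exponential tails, so that it satisfies (A1). Couple the errors by $\varepsilon_i=F^{-1}(\bar F(\bar\varepsilon_i))$, with $\bar\varepsilon_i\sim\bar F$.

For the errors $\bar\varepsilon_i$, all fitted values of both estimators are uniformly $O_{\mathbb P}((\sqrt p+\sqrt{\log m})\sqrt{p/m})=o_{\mathbb P}(1)$. With probability tending to one, the optimality conditions are therefore the same for the two sets of errors, and so are the two estimators, $a$ and $b$. On that event, the original residuals are $\mathcal F$-measurable functions in the modified model. The proof of Theorem 3.1 uses nothing else about $\check\beta$. ∎

**Proof of Proposition 4.1.** Given the source, the target residuals are i.i.d. with density $\mathbb Ef(y+\theta Z)=f(0)+O(|y|+\theta)$. Hence $\widehat f=f(0)+O_{\mathbb P}(n^{-1/3}+\sqrt{p/m})$. Also $\|\widehat\Upsilon-I\|=O_{\mathbb P}(\sqrt{p/n})$. It follows that
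$$\|\check\beta-\beta^{\rm N}\|=\ell\sqrt\nu\;O_{\mathbb P}\big(n^{-1/3}+\sqrt{p/n}\big)=o_{\mathbb P}(\ell\nu^{1/4}).$$
The result follows from (4) and (5). ∎

## References

Bahadur, R.R. (1966). A note on quantiles in large samples. *Ann. Math. Statist.* 37, 577–580.

Celentano, M., Montanari, A. (2021). CAD: Debiasing the Lasso with inaccurate covariate model. arXiv:2107.14172.

Chen, X., Liu, W., Zhang, Y. (2019). Quantile regression under memory constraint. *Ann. Statist.* 47, 3244–3273.

Ciuperca, G. (2026). Transfert learning and adaptive LASSO quantile. arXiv:2607.00847.

El Karoui, N. (2018). On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probab. Theory Related Fields* 170, 95–175.

El Karoui, N., Purdom, E. (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. *J. Mach. Learn. Res.* 19(5), 1–66.

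Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* 1317, 84–106.

He, X., Shao, Q.-M. (2000). On parameters of increasing dimensions. *J. Multivariate Anal.* 73, 120–135.

Hu, W., Wang, R., Li, W., Miao, W. (2022). Semiparametric efficient fusion of individual data and summary statistics. arXiv:2210.00200.

Kiefer, J. (1967). On Bahadur's representation of sample quantiles. *Ann. Math. Statist.* 38, 1323–1342.

Koenker, R. (2005). *Quantile Regression*. Cambridge University Press.

Koenker, R., Bassett, G. (1978). Regression quantiles. *Econometrica* 46, 33–50.

Pan, X., Zhou, W.-X. (2021). Multiplier bootstrap for quantile regression: non-asymptotic theory under random design. *Inf. Inference* 10, 813–861.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory* 7, 186–199.

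Takada, M., Fujisawa, H. (2023). Adaptive Lasso, Transfer Lasso, and beyond: an asymptotic perspective. arXiv:2308.15838.

Thrampoulidis, C., Abbasi, E., Hassibi, B. (2018). Precise error analysis of regularized M-estimators in high dimensions. *IEEE Trans. Inform. Theory* 64, 5592–5628.

Thrampoulidis, C., Oymak, S., Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. *Proc. COLT*, 1683–1709.
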